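\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\let\emptyset\varnothing
\DeclareMathOperator{\spn}{span}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{NULL PLAYER NEUTRALITY AND THE CORE: HOW MANY AGGREGATES MUST BE HELD FIXED?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Null player neutrality says that a player is indifferent between two augmentations of a TU-game in which she is null, provided they agree on one aggregate, the worth of the grand coalition. We allow $k$ aggregates, chosen freely, and ask how large $k$ must be before a solution on all games with $n\geq 3$ players can satisfy the axiom and select from the core. If the aggregates are continuous functions of the augmenting game, the answer is exactly $2^{n-1}-n$. If they are continuous functions of the augmented game, $n-1$ suffice and at least $n-3$ are necessary. If they are moreover piecewise smooth and $n$ is sufficiently large, the answer is exactly $n-1$, which is the number obtained by essentially announcing the allocation itself. In contrast, every linear symmetric solution needs at most one aggregate.
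\end{abstract}

\textbf{Keywords}: TU-games, null player neutrality, marginality, core, prenucleolus, Borsuk--Ulam theorem.

\textbf{JEL Codes}: C71, D71, D83

\newpage

\section{Introduction}

Two demands are commonly made of a rule for sharing the gains from cooperation. One is that a player's payoff be explained by what she contributes. The other is that no coalition be able to do better on its own, so that the allocation lies in the core whenever possible. These demands conflict. \citet{Young85} shows that the Shapley value is the only efficient and symmetric solution under which each payoff depends on the player's own marginal contributions alone, and the Shapley value may lie outside a nonempty core. In a similar spirit, no core selection is coalitionally monotonic with five or more players \citep{Young85}, or with four \citep{Housman98}.

\citet{GMS26} soften the first demand. Their axiom of \emph{null player neutrality} compares two augmentations of a game in which a given player is null. It requires her payoff to be the same under both only if they add the same amount to the grand coalition. Her payoff may thus respond to the activity of the others, but through a single aggregate. Together with efficiency, linearity and symmetry, the axiom characterizes the affine combinations of the Shapley and equal division solutions. It is implied by the weak monotonicity of \citet{Brink13} and \citet{Casajus14}, and monotonicity axioms that condition on further aggregates are studied by \citet{Yokote17}.

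All these works fix the aggregates and derive the solutions. We go in the opposite direction: \emph{how many aggregates must be held fixed for null player neutrality to be compatible with the core?} The aggregates may be nonlinear and may be designed together with the solution, of which we require nothing but core selection. The least such number measures the conflict between the two demands. There is reason to hope that it is small, since one well-chosen aggregate accommodates any linear symmetric solution (Proposition~\ref{prop_one}).

Our first result shows that it is exponential. With continuous aggregates of the augmenting game, exactly $2^{n-1}-n$ are needed (Theorem~\ref{thm1}). At that number the axiom can be made so weak that every translation covariant solution satisfies it. Below that number no core selection does.

We then evaluate the aggregates at the augmented game. This makes no difference when they are linear, but it matters greatly when they are not. The axiom now says that each player can compute her payoff from her own marginal contributions and $k$ publicly announced numbers. Any efficient solution can be handled with $n-1$ numbers, by essentially announcing the allocation. Since each player already knows about half of the $2^n-1$ parameters of the game, one might expect to do much better. We show that continuous aggregates can save at most two numbers (Theorem~\ref{thm2}). If they are also piecewise smooth, as all semialgebraic ones are, and $n$ is sufficiently large, they can save none. For such $n$, dropping continuity while keeping piecewise smoothness saves exactly one (Theorem~\ref{thm3}). We do not determine the exact number for aggregates that are merely continuous.

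Counting real numbers under a regularity condition is the method of the theory of message spaces \citep{Mount74,Segal07}, which \citet{Procaccia06} parallel with bit counts for coalitional games. In those models private information has to be collected, whereas here an informed center addresses partly informed players. In information theory this is a functional index coding problem \citep{Gupta15}. The linear algebra in the proof of Theorem~\ref{thm3} is a version of the minrank method of \citet{BarYossef11}, and \citet{Haviv19} applies the Borsuk--Ulam theorem to real minrank. To our knowledge, the question above has not been considered in any of these literatures.

Section~\ref{prel} fixes notation. Section~\ref{sec_neutral} introduces the generalized axiom and proves Theorem~\ref{thm1}. Section~\ref{sec_expost} treats its ex post version. Section~\ref{sec_further} examines the role of the hypotheses, and Section~\ref{sec_conclusion} concludes.

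\section{Preliminaries}\label{prel}

Let $N=\{1,\dots,n\}$ with $n\geq 3$. A \textbf{TU-game} is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $\V^N$ is the vector space of all games. We omit braces around singletons. For nonempty $T\subseteq N$, the game $u_T$ equals $1$ on the supersets of $T$, the game $e_T$ equals $1$ on $T$, and both vanish elsewhere. A vector $x\in\R^N$ is identified with the \emph{additive} game $x(S)=\sum_{j\in S}x_j$. We put $\chi_j(S)=1$ if $j\in S$ and $\chi_j(S)=-1$ otherwise. The \emph{trace} of $S$ on $T$ is $S\cap T$.

Player $i$ is \emph{null} in $w$ if $w(S\cup i)=w(S)$ for all $S$. The games in which $i$ is null form a subspace $Z_i$ of dimension $2^{n-1}-1$, with basis $\{u_T: i\notin T\}$. Player $i$ has the same marginal contributions in $v$ and $v'$ if and only if $v-v'\in Z_i$.

The \textbf{core} of $v$ is
$$
C(v)=\{x\in\R^N: x(N)=v(N),\ x(S)\geq v(S)\text{ for all }S\subseteq N\}.
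$$
A \textbf{solution} is a map $\varphi:\V^N\to\R^N$. It is \emph{efficient} if the payoffs always sum to $v(N)$, and \emph{symmetric} if it pays interchangeable players equally. It is \emph{translation covariant} if $\varphi(v+x)=\varphi(v)+x$ for all $v\in\V^N$ and $x\in\R^N$.

\medskip
\textbf{Core selection}. For each $v\in\V^N$, if $C(v)\neq\emptyset$ then $\varphi(v)\in C(v)$.
\medskip

We use two classical solutions. The \emph{Shapley solution} $\varphi^{Sh}$ \citep{Shapley53} is linear and efficient, and $\varphi_i^{Sh}$ vanishes on $Z_i$. The \emph{prenucleolus} $\varphi^{PN}$ is an efficient, symmetric, translation covariant core selection. It is continuous, and it is linear on each of finitely many full-dimensional polyhedral cones that cover $\V^N$ \citep{Schmeidler69,Kohlberg71,Peleg07}.

We also use the Borsuk--Ulam theorem \citep[see][]{Matousek03}: if $\Sigma$ is the unit sphere of a normed space of finite dimension greater than $k$, then every continuous $f:\Sigma\to\R^k$ has a point $y$ with $f(y)=f(-y)$.

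\section{Neutrality relative to a statistic}\label{sec_neutral}

A \textbf{statistic} of dimension $k\geq 0$ is a map $\sigma:\V^N\to\R^k$. Its coordinates are the aggregates to be held fixed.

\medskip
\textbf{$\sigma$-neutrality}. For each $i\in N$, $v\in\V^N$ and $w,u\in Z_i$, if $\sigma(w)=\sigma(u)$ then $\varphi_i(v+w)=\varphi_i(v+u)$.
\medskip

For $k=0$ this is the coalitional strategic equivalence of \citet{Chun89}. For $\sigma(w)=w(N)$ it is null player neutrality. Other one-dimensional statistics already cover a large class of solutions.

\begin{proposition}\label{prop_one}
Every linear and symmetric solution is $\sigma$-neutral for some linear statistic $\sigma$ of dimension one.
\end{proposition}
\begin{proof}
For nonempty $T\neq N$, let $\sigma(u_T)$ be the common payoff of the players outside $T$ in $u_T$. Put $\sigma(u_N)=0$ and extend linearly. Then $\varphi_i=\sigma$ on $Z_i$, so $\varphi_i(v+w)=\varphi_i(v)+\sigma(w)$ for all $w\in Z_i$.
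\end{proof}

Core selections behave very differently. For $w\in Z_i$, define
$$
c_i(w)=\min\{x(N\setminus i): x\in\R^{N\setminus i},\ x(S)\geq w(S)\text{ for all }S\subseteq N\setminus i\}-w(N).
$$
This is the \emph{cost of stability} \citep{Bachrach09} of the game that $w$ induces on $N\setminus i$. The next lemma says that a suitable augmentation lets the other players absorb the entire surplus of $u_N$.

\begin{lemma}\label{lem_cost}
Let $i\in N$.
\begin{itemize}
\item[(i)] The function $\|w\|=\max\{c_i(w),c_i(-w)\}$ is a seminorm on $Z_i$ that vanishes only at additive games.
\item[(ii)] If $w\in Z_i$ and $c_i(w)=1$, then $\varphi_i(u_N+w)\leq 0$ for every core selection $\varphi$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $c_i$ is nonnegative because $w(N\setminus i)=w(N)$, and it is positively homogeneous and subadditive. Suppose that $c_i(w)=c_i(-w)=0$, with minimizers $x$ and $x'$. The coordinates of $x+x'$ are nonnegative and sum to zero, so $x'=-x$. Hence $x(S)\geq w(S)\geq x(S)$ for all $S\subseteq N\setminus i$, and $w$ is additive.

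(ii) Take a minimizer $x$ and put $x_i=0$. Then $x(N)=w(N)+1$, and $x(S)\geq w(S\setminus i)=(u_N+w)(S)$ for $S\neq N$. So $C(u_N+w)\neq\emptyset$. The restriction to $N\setminus i$ of any $x'\in C(u_N+w)$ is feasible in the program defining $c_i(w)$. Thus $x'(N\setminus i)\geq w(N)+1=x'(N)$, that is, $x'_i\leq 0$.
\end{proof}

\begin{theorem}\label{thm1}
There exist a continuous statistic $\sigma$ of dimension $k$ and a $\sigma$-neutral core selection if and only if
$$
k\geq 2^{n-1}-n.
$$
In that case $\sigma$ can be taken linear and the solution can be taken to be the prenucleolus. The bound remains necessary if the axiom is imposed only when, in addition, $w(N)=u(N)$.
\end{theorem}
\begin{proof}
Put $k_0=2^{n-1}-n$. We start with sufficiency, for which we may assume $k=k_0$. The additive games in $Z_i$ form a subspace of dimension $n-1$. Hence the image of $Z_i$ in the quotient of $\V^N$ by the additive games has dimension $k_0$. A generic linear map from this quotient to $\R^{k_0}$ is injective on all $n$ images. Let $\sigma$ be the induced statistic. If $w,u\in Z_i$ and $\sigma(w)=\sigma(u)$, then $w-u$ is an additive game $x$ with $x_i=0$. Translation covariance gives $\varphi^{PN}_i(v+w)=\varphi^{PN}_i(v+u)$.

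For necessity, let $\varphi$ be a core selection and let $\sigma$ be continuous with $k<k_0$. Since $\varphi(u_N)\in C(u_N)$, some player $i$ has $\varphi_i(u_N)>0$. Fix $p\neq i$ and let
$$
Y=\{w\in Z_i: w(N)=0,\ w(j)=0\text{ for all }j\in N\setminus\{i,p\}\}.
$$
This space is cut out of $Z_i$ by $n-1$ equations, so $\dim Y\geq k_0$. It contains no nonzero additive game, so $\|\cdot\|$ is a norm on $Y$ by Lemma~\ref{lem_cost}(i). The Borsuk--Ulam theorem gives $w\in Y$ with $\|w\|=1$ and $\sigma(w/2)=\sigma(-w/2)$. Replacing $w$ by $-w$ if necessary, we have $c_i(w)=1$.

The games $w/2$ and $-w/2$ belong to $Z_i$ and both vanish at $N$. Applied to them and to $v=u_N+w/2$, \emph{$\sigma$-neutrality} would give $\varphi_i(u_N+w)=\varphi_i(u_N)>0$. This contradicts Lemma~\ref{lem_cost}(ii).
\end{proof}

Taking $k=0$ in the last sentence of the theorem shows that no core selection satisfies null player neutrality when $n\geq 3$. The theorem says more: holding $w(N)$ fixed does not reduce the number of further aggregates needed by even one.

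\section{Ex post neutrality}\label{sec_expost}

The proof of Theorem~\ref{thm1} exploits the fact that the statistic does not see the game being augmented. We now remove this handicap.

\medskip
\textbf{Ex post $\sigma$-neutrality}. For each $i\in N$, $v\in\V^N$ and $w,u\in Z_i$, if $\sigma(v+w)=\sigma(v+u)$ then $\varphi_i(v+w)=\varphi_i(v+u)$.
\medskip

Equivalently, $\varphi_i(v)=\varphi_i(v')$ whenever $v-v'\in Z_i$ and $\sigma(v)=\sigma(v')$. For linear $\sigma$ the two axioms coincide, so both generalize null player neutrality, and linear statistics still need dimension $2^{n-1}-n$. Nonlinear ones can be exponentially smaller.

\begin{proposition}\label{prop_upper}
Every efficient solution $\varphi$ is ex post $\sigma$-neutral for the statistic $\sigma=(\varphi_j-\varphi_j^{Sh})_{j=1}^{n-1}$. For the prenucleolus, this statistic is continuous and piecewise linear.
\end{proposition}
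\begin{proof}
By \emph{efficiency}, $\sigma(v)$ determines the whole vector $\varphi(v)-\varphi^{Sh}(v)$. If $v-v'\in Z_i$, then $\varphi_i^{Sh}(v)=\varphi_i^{Sh}(v')$.
\end{proof}

This statistic devotes one coordinate to each player but one. No continuous statistic is much more economical.

\begin{theorem}\label{thm2}
If a core selection is ex post $\sigma$-neutral for a continuous statistic of dimension $k$, then $k\geq n-3$. This remains true if the axiom is imposed only when, in addition, $w(N)=u(N)$.
\end{theorem}
\begin{proof}
We may assume $n\geq 4$. We construct a sphere of games in which every antipodal pair must be separated by $\sigma$.

For $j=4,\dots,n$, let $g_j=\chi_1(\chi_2-\chi_{j-1})$. These functions vanish at $\emptyset$ and $N$ and are linearly independent. They satisfy $g_j(N\setminus S)=g_j(S)$ and $\sum_S g_j(S)=0$. Every player $l\geq j$ is null in $g_j$.

Let $\Sigma=\{y=(y_4,\dots,y_n):\max_j|y_j|=1\}$. For $y\in\Sigma$, define
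$$
g^y=\sum_{j=4}^n y_j\prod_{l=4}^{j-1}(1-y_l^2)\,g_j,
\qquad
z^y=\Bigl(-\sum_{j=4}^n y_j,\,0,\,0,\,y_4,\dots,y_n\Bigr).
$$
Both are continuous and odd in $y$. Let $i=i(y)$ be the first index with $|y_i|=1$. The coefficient of $g_i$ in $g^y$ is nonzero, and those of all later $g_j$ vanish. Hence $g^y\neq 0$ and $g^y\in Z_i$. As the values of $g^y$ sum to zero, $\max_S g^y(S)>0$. By compactness there is $M>0$ with $M\max_S g^y(S)\geq 2n$ for all $y\in\Sigma$. Put
$$
v^y(S)=\min\{z^y(S),\ Mg^y(S)-z^y(S)\}.
$$
This game depends continuously on $y$, it has $v^y(N)=0$, and
\begin{equation}\label{eq_antipodal}
v^y-v^{-y}=Mg^y\in Z_{i(y)}.
\end{equation}

Since $v^y\leq z^y$ and $z^y(N)=0$, we have $z^y\in C(v^y)$. Let $i=i(y)$ and choose a maximizer $S$ of $g^y$ with $i\notin S$. Then $S\cup i$ and the complements of $S$ and $S\cup i$ are also maximizers. Because $|z^y(T)|\leq n$ for all $T$, the games $v^y$ and $z^y$ agree on these four coalitions. Every $x\in C(v^y)$ therefore satisfies $x(S)=z^y(S)$ and $x(S\cup i)=z^y(S\cup i)$, so $x_i=y_i$. Since $i(-y)=i(y)$, \emph{core selection} gives
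$$
\varphi_i(v^y)=y_i\neq -y_i=\varphi_i(v^{-y}).
$$
By \eqref{eq_antipodal} and \emph{ex post $\sigma$-neutrality}, $\sigma(v^y)\neq\sigma(v^{-y})$ for every $y\in\Sigma$. The Borsuk--Ulam theorem yields $k\geq n-3$.
\end{proof}

A mild regularity condition closes the gap for large $n$. Call a statistic \textbf{piecewise smooth} if its restriction to each affine subspace of $\V^N$ is continuously differentiable on a dense relatively open subset. All $C^1$ statistics qualify. So do all semialgebraic ones, continuous or not \citep[Chapter~7]{Dries98}, and hence everything built from the worths by finitely many arithmetic operations, comparisons and linear programs. No regularity is required of the solution.

\begin{theorem}\label{thm3}
There is $n_0$ such that the following hold for all $n\geq n_0$.
\begin{itemize}
\item[(i)] There exist a continuous piecewise smooth statistic $\sigma$ of dimension $k$ and an ex post $\sigma$-neutral core selection if and only if $k\geq n-1$.
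\item[(ii)] There exist a piecewise smooth statistic $\sigma$ of dimension $k$ and an ex post $\sigma$-neutral core selection if and only if $k\geq n-2$.
\end{itemize}
\end{theorem}

The proof looks at games whose core is a single point, pinned down by a specially designed family $\A$ of coalitions. The family is built so that certain players behave as copies of one player when a selector is present, and other players behave as copies of her when the selector is absent. Lemma~\ref{lem_family} constructs the family, and Lemma~\ref{lem_rigid} extracts the algebraic consequence of this design.

A \emph{panel} consists of pairwise disjoint sets of players: a set $J$ of \emph{selectors}, a set $D$ of \emph{labels}, and a \emph{team} $Q(j,d,\eps)$ for each $j\in J$, $d\in D$ and $\eps\in\{1,-1\}$. Given a family $\A$ of coalitions, write $\A_j^\eps=\{S\in\A:\chi_j(S)=\eps\}$.

\begin{lemma}\label{lem_family}
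For all sufficiently large $n$ there are two disjoint panels and a family $\A\supsetneq\{\emptyset,N\}$ such that (A1) holds, and (A2)--(A4) hold for each panel.
\begin{itemize}
\item[(A1)] For each $S_0\in\A\setminus\{\emptyset,N\}$ and each nonzero $z\in\R^N$ with $z(N)=0$, some $S\in\A\setminus\{S_0\}$ has $z(S)<0$.
\item[(A2)] Distinct members of $\A$ have distinct traces on $D$.
\item[(A3)] For any two disjoint pairs of members of $\A$, neither of which is $\{\emptyset,N\}$, there is $j\in J$ such that one pair lies in $\A_j^{1}$ and the other in $\A_j^{-1}$.
\item[(A4)] For each team $Q=Q(j,d,\eps)$, we have $\chi_q=\chi_d$ on $\A_j^{\eps}$ for all $q\in Q$, and distinct members of $\A_j^{-\eps}$ have distinct traces on $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\ell=\lceil 72\ln n\rceil$ and $m=n^2$. For large $n$ we have $4\ell+4\ell^3\leq n$, so there are two disjoint panels in which $J$, $D$ and all teams have size $\ell$. Draw a coalition $S$ as follows. Give each player an independent fair sign. A member $q$ of $Q(j,d,\eps)$ takes the sign of $d$ as $\chi_q(S)$ if the sign of $j$ is $\eps$. In all other cases a player uses her own sign. Let $S_1,\dots,S_m$ be independent draws, and let $\A$ consist of the entries of the list $\emptyset,N,S_1,\dots,S_m$.

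The first part of (A4) holds by construction, also at $\emptyset$ and $N$. Two given entries have the same trace on $D$ with probability at most $2^{-\ell}$. The same bound applies to the event that both lie in $\A_j^{-\eps}$ and have the same trace on $Q(j,d,\eps)$. Two given pairs of entries as in (A3) are separated in the required way by each selector with probability at least $1/8$, independently across selectors. So no selector works with probability at most $e^{-\ell/8}\leq n^{-9}$. By the union bound, with probability $1-O(1/n)$ the entries are distinct and (A2)--(A4) hold.

For (A1), let $H_0=\{z\in\R^N:z(N)=0\}$. We claim that
\begin{equation}\label{eq_small}
\Pr[z(S)<0]\geq 1/8\qquad\text{for every nonzero }z\in H_0.
\end{equation}
A nontrivial linear combination of independent fair signs is symmetric and is nonzero with probability at least $1/2$. It is therefore negative with probability at least $1/4$. Write $2z(S)=\sum_l z_l\chi_l(S)=B_1+B_2$, where $B_1$ collects the terms of the selectors. Given the signs of the selectors, $B_2$ is a linear combination of the remaining independent signs. If $z$ is nonzero at some selector, then $B_1<0$ with probability at least $1/4$, and $B_2\leq 0$ with conditional probability at least $1/2$. Otherwise $B_1=0$, and the combination $B_2$ is nontrivial with probability at least $1/2$. Indeed, if $z_q\neq 0$ for a team member $q$, it is nontrivial whenever $q$ uses her own sign, and if there is no such $q$ it is always nontrivial. This proves \eqref{eq_small}.

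We finish with a standard counting argument. Fix in advance a nonzero vector in each nonzero subspace of $H_0$. For $I\subseteq\{1,\dots,m\}$ with $|I|\leq n-2$, let $z^I$ be the vector chosen in
$$
H_I=\{z\in H_0:z(S_t)=0\text{ for all }t\in I\}.
$$
Suppose that the entries are distinct and (A1) fails. Then for some $r$ the cone $K=\{z\in H_0: z(S_t)\geq 0\text{ for all }t\neq r\}$ is nonzero. It has a nonzero lineality space or an extreme ray. That space, or the line spanned by that ray, is of the form $H_I$ with $|I|\leq n-2$. Thus $z^I\in K$ or $-z^I\in K$. The vector $z^I$ is independent of the draws outside $I$. By \eqref{eq_small} and the union bound over $r$, $I$ and the sign, this event has probability at most
$$
2m(m+1)^{n-2}(7/8)^{m-n+1},
$$
which tends to zero. For large $n$, some outcome has all the required properties.
\end{proof}

\begin{lemma}\label{lem_rigid}
Let $\A$ be as in Lemma~\ref{lem_family} and let $h\in N$. Let $\nu$ map $\A$ to a real vector space, with $\sum_{S\in\A}\nu(S)=0$, and put $b_j=\sum_{S\in\A:\,j\in S}\nu(S)$. Suppose that
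\begin{equation}\label{eq_adapted}
\sum_{S\in\A:\ S\cap T=P}\nu(S)\in\spn\{b_j:j\in T\}\qquad\text{whenever }P\subseteq T\subseteq N\setminus h.
\end{equation}
Then the values of $\nu$ span a space of dimension at most two.
\end{lemma}
\begin{proof}
Let $E$ be that span and suppose that $\dim E\geq 3$. We work with a panel that does not contain $h$. By (A2) and \eqref{eq_adapted} with $T=D$,
\begin{equation}\label{eq_labels}
E=\spn\{b_d:d\in D\}.
\end{equation}

Choose three members of $\A$ with linearly independent values. Since all values sum to zero, a fourth member has a nonzero value, and this value is parallel to at most one of the first three. Of the three ways to split these four coalitions into two pairs, at least two therefore give two linearly independent pairs of values. At most one involves the pair $\{\emptyset,N\}$. By (A3), there is a selector $j$ such that
$$
E^\eps=\spn\{\nu(S):S\in\A_j^\eps\}
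$$
has dimension at least two for both $\eps=1$ and $\eps=-1$. Note that $b_j\in E^1\cap E^{-1}$, again because the values sum to zero.

For $d\in D$, let $p_d^\eps$ be the sum of $\nu(S)$ over the $S\in\A_j^\eps$ that contain $d$. We claim that, for each $d$ and $\eps$,
\begin{equation}\label{eq_dichotomy}
p_d^\eps\in\spn\{b_j\}\qquad\text{or}\qquad E^{-\eps}=\spn\{b_j,p_d^\eps\}.
\end{equation}
Let $Q=Q(j,d,\eps)$. By the first part of (A4) and \eqref{eq_adapted} with $T=\{j,q\}$, we have $p_d^\eps\in\spn\{b_j,b_q\}$ for each $q\in Q$. If $p_d^\eps\notin\spn\{b_j\}$, it follows that $b_q\in\spn\{b_j,p_d^\eps\}$ for each $q\in Q$. By the second part of (A4), each member of $\A_j^{-\eps}$ is the only member of $\A$ with its trace on $Q\cup j$. Then \eqref{eq_adapted} with $T=Q\cup j$ gives $E^{-\eps}\subseteq\spn\{b_j,p_d^\eps\}$. Equality holds because $\dim E^{-\eps}\geq 2$. This proves \eqref{eq_dichotomy}.

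In both cases of \eqref{eq_dichotomy}, $p_d^\eps\in E^{-\eps}$. Also $p_d^{-\eps}\in E^{-\eps}$ by definition. Hence $b_d=p_d^1+p_d^{-1}\in E^{-\eps}$ for all $d$, and \eqref{eq_labels} gives $E^1=E^{-1}=E$. As $\dim E\geq 3$, the second case of \eqref{eq_dichotomy} never occurs. But then every $b_d$ lies in $\spn\{b_j\}$, which contradicts \eqref{eq_labels}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We start with sufficiency, which holds for every $n\geq 3$. For (i) it is Proposition~\ref{prop_upper}. For (ii), let $K_1,\dots,K_r$ be full-dimensional polyhedral cones covering $\V^N$ such that $\varphi^{PN}$ agrees on $K_p$ with a linear map $\psi^p$. By \emph{translation covariance}, $\psi^p(u_j)$ is the $j$th unit vector. Let
$$
H=\Bigl\{x\in\R^N:\sum_j x_j=\sum_j jx_j=0\Bigr\},
$$
a space of dimension $n-2$. Together with any two unit vectors it spans $\R^N$. For each nonempty $T$ we can thus write $\psi^p(u_T)=\eta^p(u_T)+\rho^p(u_T)$, where $\eta^p(u_T)\in H$ and $\rho^p(u_T)$ vanishes outside $T$. Extend $\eta^p$ and $\rho^p$ linearly, so that $\rho_i^p$ vanishes on $Z_i$. Choose semialgebraic injections $\iota_p:H\to\R^{n-2}$ whose images lie in pairwise disjoint balls. Put $\sigma(v)=\iota_p(\eta^p(v))$, where $p$ is the first index with $v\in K_p$. This statistic is semialgebraic, and it determines both $p$ and $\eta^p(v)$. Since $\varphi_i^{PN}(v)=\eta_i^p(v)+\rho_i^p(v)$, the prenucleolus is ex post $\sigma$-neutral.

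For necessity, let $\A$ be as in Lemma~\ref{lem_family}. Let $\sigma$ be piecewise smooth of dimension $k$, and let $\varphi$ be an ex post $\sigma$-neutral core selection.

\medskip
\emph{Step 1: games with a one-point core.} Let $U$ be the space of games $v$ that agree on $\A$ with some additive game. By (A1) this additive game is unique. We denote it by $\pi(v)$, so that $\pi:U\to\R^N$ is linear. The set
$$
F=\{v\in U: v(S)<\pi(v)(S)\text{ for all }S\notin\A\}
$$
is nonempty and open in $U$. Let $v\in F$, $S_0\in\A\setminus\{\emptyset,N\}$ and $t\geq 0$. Then $\pi(v)\in C(v-te_{S_0})$. If $x$ is any element of this core, then $z=x-\pi(v)$ has $z(N)=0$ and is nonnegative on $\A\setminus\{S_0\}$, so $z=0$ by (A1). By \emph{core selection},
\begin{equation}\label{eq_pinned}
\varphi(v-te_{S_0})=\varphi(v)=\pi(v).
\end{equation}

For each player $i$, property (A2) for a panel not containing $i$ shows that the sets $S\setminus i$, $S\in\A$, are distinct. Every game therefore agrees on $\A$ with a game in $Z_i$, which gives
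\begin{equation}\label{eq_sum}
U+Z_i=\V^N.
\end{equation}

\emph{Step 2: linearization.} The restriction $\sigma|_U$ is $C^1$ on a nonempty open set $O\subseteq F$. Rank is lower semicontinuous, so after shrinking $O$ we may assume that, for each $i$, the restriction of the derivative to $U\cap Z_i$ has constant rank on $O$. Fix $v_0\in O$ and let $L:U\to\R^k$ be the derivative of $\sigma|_U$ at $v_0$.

By the constant rank theorem, the level set of $\sigma$ through $v_0$ in $v_0+(U\cap Z_i)$ is, near $v_0$, a manifold with tangent space $\ker L\cap Z_i$. By \emph{ex post $\sigma$-neutrality} and \eqref{eq_pinned}, $\pi_i$ is constant on it. Hence $\pi_i$ vanishes on $\ker L\cap Z_i$, and there is a linear functional $f_i$ on $\R^k$ with $\pi_i=f_i\circ L$ on $U\cap Z_i$. By \eqref{eq_sum}, there is then a linear functional $\mu_i$ on $\V^N$ such that
\begin{equation}\label{eq_decode}
\pi_i=f_i\circ L+\mu_i\ \text{ on }U,\qquad \mu_i=0\ \text{ on }Z_i.
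\end{equation}

\emph{Step 3: $k\geq n-2$.} For $a\in\R^N$ put $f_a=\sum_j a_jf_j$. Fix a player $h$ and let
$$
R_h=\{a\in\R^N: f_a=0\text{ on }L(U\cap Z_h)\}.
$$
For $a\in R_h$, by \eqref{eq_sum} there is a unique linear functional $\gamma_a$ on $\V^N$ that equals $f_a\circ L$ on $U$ and vanishes on $Z_h$. Put $\lambda_a=\gamma_a+\sum_j a_j\mu_j$, which depends linearly on $a$. By \eqref{eq_decode}, $\lambda_a=\sum_j a_j\pi_j$ on $U$. In particular,
\begin{equation}\label{eq_lambda}
\lambda_a(e_S)=0\ \text{ for }S\notin\A,\qquad \lambda_a(u_j)=a_j\ \text{ for }j\in N.
\end{equation}

Define $\nu$ from $\A$ to the dual of $R_h$ by $\nu(S)(a)=\lambda_a(e_S)$ for $S\neq\emptyset$, and choose $\nu(\emptyset)$ so that the values sum to zero. By \eqref{eq_lambda}, $\lambda_a(w)=\sum_{S\in\A}w(S)\nu(S)(a)$ for every game $w$. The vectors $b_j$ of Lemma~\ref{lem_rigid} are then the coordinate functionals $a\mapsto a_j$. So the values of $\nu$ span the dual of $R_h$.

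To verify \eqref{eq_adapted}, let $P\subseteq T\subseteq N\setminus h$ and consider the game
$$
w(S)=\mathbf 1[S\cap T=P]-\mathbf 1[P=\emptyset].
$$
All players outside $T$ are null in $w$. Thus $\gamma_a(w)=0$, and $\mu_j(w)=0$ for $j\notin T$. For every $a\in R_h$ we get
$$
\sum_{S\in\A:\ S\cap T=P}\nu(S)(a)=\lambda_a(w)=\sum_{j\in T}\mu_j(w)\,b_j(a),
$$
as required. Lemma~\ref{lem_rigid} gives $\dim R_h\leq 2$, and consequently
\begin{equation}\label{eq_rank}
k\geq\dim L(U\cap Z_h)\geq n-\dim R_h\geq n-2\qquad\text{for every }h\in N.
\end{equation}
This proves (ii).

\medskip
\emph{Step 4: continuity excludes $k=n-2$.} Suppose that $\sigma$ is continuous and $k=n-2$. Then equality holds throughout \eqref{eq_rank}. So $L(U\cap Z_i)=\R^k$ for every $i$, and all the spaces $R_h$ equal $R=\{a:f_a=0\}$, which has dimension two. It follows that $f_1,\dots,f_n$ span the dual of $\R^k$, and that $\lambda_a=\sum_j a_j\mu_j$ for $a\in R$.

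Fix $S\in\A\setminus\{\emptyset,N\}$. For $t>0$, put $v_t=v_0-te_S$ and $\delta_t=\sigma(v_t)-\sigma(v_0)$. By continuity, $\delta_t\to 0$ as $t\to 0$. For each $i$, consider the $C^1$ map
$$
O\to(\V^N/Z_i)\times\R^k,\qquad v\mapsto(v+Z_i,\ \sigma(v)).
$$
Its derivative at $v_0$ is onto, by \eqref{eq_sum} and $L(U\cap Z_i)=\R^k$. It therefore has a local $C^1$ right inverse through $v_0$. For small $t$ we obtain $v_t'\in O$, depending on $i$, with
$$
v_t'-v_t\in Z_i,\qquad \sigma(v_t')=\sigma(v_t),\qquad |v_t'-v_0|=O(t+|\delta_t|),
$$
where $|\cdot|$ is the Euclidean norm. By \emph{ex post $\sigma$-neutrality} and \eqref{eq_pinned},
$$
\pi_i(v_t')=\varphi_i(v_t')=\varphi_i(v_t)=\pi_i(v_0).
$$
Now apply \eqref{eq_decode} to $v_t'-v_0$. Since $L(v_t'-v_0)=\delta_t+o(t+|\delta_t|)$ and $\mu_i(v_t'-v_0)=-t\mu_i(e_S)$, we find
\begin{equation}\label{eq_final}
f_i(\delta_t)=t\mu_i(e_S)+o(t+|\delta_t|)\qquad\text{for every }i\in N.
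\end{equation}
As the $f_i$ span the dual of $\R^k$, this forces $|\delta_t|=O(t)$. Take $a\in R$, multiply \eqref{eq_final} by $a_i$ and sum over $i$. The result is $0=t\lambda_a(e_S)+o(t)$, so $\lambda_a(e_S)=0$.

Together with \eqref{eq_lambda}, this shows that $\lambda_a(e_S)=0$ for all nonempty $S\neq N$. Hence $a_j=\lambda_a(u_j)=\lambda_a(e_N)$ for all $j$. Every vector in $R$ is thus constant, which contradicts $\dim R=2$. This proves (i).
\end{proof}

\section{Further insights}\label{sec_further}

Some regularity is indispensable in all three theorems, and Theorem~\ref{thm3}(i) needs some lower bound on $n$.

\begin{remark}
Role of the hypotheses.
\begin{itemize}
\item[(i)] If $\sigma:\V^N\to\R$ is injective, every solution satisfies both neutrality axioms. Such maps exist, so without regularity one aggregate is always enough.
\item[(ii)] For $n=3$, the surplus $\sigma(v)=v(N)-\sum_j v(j)$ vanishes on $Z_i$ only at additive games. The prenucleolus therefore satisfies both axioms with one linear aggregate, and the conclusion of Theorem~\ref{thm3}(i) fails. Our construction needs $n$ to exceed $10^{10}$, a threshold that we have not tried to optimize. Theorems~\ref{thm1} and~\ref{thm2} hold for all $n\geq 3$.
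\end{itemize}
\end{remark}

The most literal extension of null player neutrality holds fixed the worths of several coalitions. Here too the answer is exact.

\begin{proposition}
The smallest family $\mathcal K$ of nonempty coalitions for which some core selection is $\sigma$-neutral, with $\sigma(w)=(w(S))_{S\in\mathcal K}$, has $2^{n-1}-1$ members.
\end{proposition}
\begin{proof}
If $\mathcal K$ consists of the nonempty coalitions of even size, then $\sigma$ is injective on each $Z_i$, and every solution is $\sigma$-neutral. Conversely, let $\varphi$ be a core selection, let $\varphi_i(u_N)>0$, and suppose that $|\mathcal K|<2^{n-1}-1$. For some nonempty $S\subseteq N\setminus i$, neither $S$ nor $S\cup i$ belongs to $\mathcal K$. The game $e_S+e_{S\cup i}$ lies in $Z_i\cap\ker\sigma$, and it is not additive because $n\geq 3$. By Lemma~\ref{lem_cost}(i), some multiple $w$ of it has $c_i(w)=1$. Then $\varphi_i(u_N+w)\leq 0<\varphi_i(u_N)$ by Lemma~\ref{lem_cost}(ii), so $\varphi$ is not $\sigma$-neutral.
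\end{proof}

\section{Conclusions}\label{sec_conclusion}

Null player neutrality lets the activity of others reach a player's payoff through one number. Counting the numbers that a solution needs places the classical solutions on a common scale. The Shapley solution needs none, and every linear symmetric solution needs at most one. The best core selection needs exactly $2^{n-1}-n$ continuous aggregates of the augmenting game. With continuous piecewise smooth aggregates of the augmented game and sufficiently many players, it needs exactly $n-1$, the most that any efficient solution can require by Proposition~\ref{prop_upper}. In that setting, knowing one's own marginal contributions is of no help in shortening the public explanation of a stable allocation.

Three questions remain open. For merely continuous ex post statistics, we have located the minimal dimension only between $n-3$ and $n-1$. The least valid $n_0$ in Theorem~\ref{thm3} is unknown. Finally, our proofs use games with a nonempty core that need not be superadditive. On convex games no aggregate is needed, because the Shapley value lies in the core \citep{Shapley71}, and it would be interesting to know the count on intermediate domains such as totally balanced games.

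\end{document}
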